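# COMPLETE EXTINCTION OF TEMPERATURE WAVES BY A WALL MADE OF TWO MATERIALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We study the optimal design of a plane wall whose outer face has a spatially uniform oscillating temperature and whose inner face is insulated. The wall consists of two isotropic materials that differ both in conductivity and in heat capacity. They may be arranged arbitrarily finely in three dimensions, periodically along the wall. We prove that some wall of finite thickness stops all frequencies of a set $\Omega$ exactly if and only if $\sum_{\omega\in\Omega}\omega^{-1/2}<\infty$. The thickness needed is comparable with this sum, with constants depending only on the materials. A multilayer wall stops no frequency.*

**1. Problem statement.** Let $V=\{(k_1,c_1),(k_2,c_2)\}$ be the positive conductivities and volumetric heat capacities of two materials. We assume throughout that
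$$k_1<k_2,\qquad c_1\ne c_2. \tag{1.1}$$
An admissible control, or *wall* of thickness $L$, is a measurable function
$$u(x,y)=(k,c)\in V,\qquad 0<x<L,\quad y=(y_1,y_2)\in\mathbb R^2, \tag{1.2}$$
periodic in $y_1$ and $y_2$ with some common period. The temperature $e^{i\omega t}$, $\omega>0$, on the outer face produces the field $\theta_\omega e^{i\omega t}$, where $\theta_\omega$ is the $y$-periodic weak solution of
$$\operatorname{div}(k\nabla\theta)=i\omega c\,\theta,\qquad \theta(0,y)=1,\qquad k\theta_x(L,y)=0. \tag{1.3}$$
This solution exists and is unique by the Lax–Milgram lemma. All integrals in $y$ are averages over a period.

Let $T(\omega)=\|\theta_\omega(L,\cdot)\|_{L^2}$. For a nonempty set $\Omega\subset(0,\infty)$ of frequencies we wish to minimize
$$J(u)=\sup_{\omega\in\Omega}T(\omega). \tag{1.4}$$

If $u$ depends on $x$ alone, this is the optimization of a multilayer construction under periodic temperature. It was studied by Babe, Kanibolotskii and Urzhumtsev [2], and it is the application that motivates Jabrailov's maximum principle for controlled boundary value problems [1]. Gusev [3] studied the limiting damping that composite structures can provide. For layers, the vector $W=(\theta,k\theta_x/\sqrt\omega)$ satisfies $|W'|\le C\sqrt\omega\,|W|$, so
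$$T(\omega)\ge e^{-CL\sqrt\omega}>0. \tag{1.5}$$

We show that this limitation disappears in the class (1.2). Put
$$S(\Omega)=\sum_{\omega\in\Omega}\omega^{-1/2}.$$
Up to a material constant, this is the sum of the penetration depths of the waves. We find $C_*,C^*>0$, depending only on $V$, such that $\min J=0$ if $L\ge C^*S(\Omega)$ (Theorem 1), and $\inf J>0$ if $L<C_*S(\Omega)$ (Theorem 2).

The equality $J=0$ requires a failure of unique continuation. The closest earlier results are the counterexamples of Pliś [4], Miller [5], Mandache [6] and Filonov [7], which are reviewed in [8]. We borrow their idea of passing through ever faster lateral oscillations. In those examples the coefficient is an anisotropic matrix, and one solution is chosen freely together with it. Here the two isotropic materials and the boundary temperature are prescribed, and one wall must serve many frequencies. For recent work on rough scalar conductivities see [9] on nonuniqueness in Calderón's problem, and [10] on unique continuation for $C^{1/2}$ coefficients.

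**2. Approximation and gluing of media.** Until the last step of Section 5 we take $\omega\in[1,4]$. Let $\mathbb T=(\mathbb R/P\mathbb Z)^2$, and let $\Pi$ be a half-cylinder $\{x>x_0\}\times\mathbb T$. We denote the slab $(a,b)\times\mathbb T$ simply by $(a,b)$.

A *medium* is a measurable pair $M=(A,c)$, where $A$ is a real symmetric matrix, $k_1I\le A\le k_2I$, and $c$ lies between $c_1$ and $c_2$. Put $\mathcal L_Mw=\operatorname{div}(A\nabla w)-i\omega cw$. Testing with $\bar w$ gives
$$\|w\|_{H^1}\le C\|\mathcal L_Mw\|_{H^{-1}},\qquad w\in H^1_0, \tag{2.1}$$
on $\Pi$ and on the whole cylinder, with $C$ depending only on $V$. So there is a unique $\theta\in H^1(\Pi)$ with $\mathcal L_M\theta=0$ and $\theta(x_0,\cdot)=1$. We call it the *state* of $M$. A state that vanishes behind some plane is not affected by changes of the medium behind that plane.

For bounded slabs with $\bar R\subset Q$, local boundedness [11, Theorem 8.17], interpolation and Caccioppoli's inequality give, uniformly in $M$,
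$$\|w\|_{L^\infty(R)}+\|w\|_{H^1(R)}\le C\big(\|w\|_{L^1(Q)}+\|\mathcal L_Mw\|_{L^2(Q)}\big). \tag{2.2}$$

We write $M_n\to M$ if $A_n$ H-converges to $A$ on bounded sets and $c_n\to c$ weakly-$*$. We use the following facts [12, Chapter 1].

- This convergence is local, and it makes the set of media compact and metrizable.
- Convergence almost everywhere implies it.
- If $\mathcal L_{M_n}w_n=0$ in an open set and $w_n\to w$ weakly in $H^1_{loc}$ there, then $\mathcal L_Mw=0$. In particular, the states converge weakly in $H^1$.

We also use the theorem of Murat–Tartar and Lurie–Cherkaev [12, Theorems 2.1.2 and 2.2.13]. Let $\vartheta(x,y)\in(0,1)$ be measurable, and let $k_h,k_a$ be the harmonic and arithmetic means of $k_1,k_2$ with weights $\vartheta,1-\vartheta$. Suppose that the eigenvalues of $A$ satisfy almost everywhere
$$k_h\le\lambda_m\le k_a,\qquad \sum_{m=1}^3\frac1{|\lambda_m-k_j|}\le\frac1{|k_h-k_j|}+\frac2{|k_a-k_j|},\quad j=1,2.$$
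Then $(A,\vartheta c_1+(1-\vartheta)c_2)$ is a limit of $V$-valued media.

For $\vartheta=1/2$ and $A=k_0I$, $k_0=(k_h+2k_a)/3$, all these inequalities are strict, by convexity. We choose units so that $k_0=(c_1+c_2)/2=1$. Since $c_1\ne c_2$, there is $\delta\in(0,1/2)$ such that every medium with values in
$$U=\{(A,c):\ \|A-I\|\le\delta,\ |c-1|\le\delta\}$$
is a limit of $V$-valued media. On a bounded slab it is therefore a limit of *patterns*, that is, of $V$-valued functions constant on the cells of a finite uniform rectangular grid.

The first lemma makes this approximation uniform with respect to the rest of the medium.

**Lemma 1.** *Fix $\omega$, $\Pi$, $\varepsilon>0$ and slabs $Q=(0,q)\subset\Pi$, $R=(r,r')$, where $0\le r<r'<q$. There is a set $\mathcal F$ of $V$-valued functions on $R$, compact in $L^1(R)$, with the following property. Every medium that is $U$-valued on $R$ can be replaced on $R$ by a member of $\mathcal F$ so that the old and new states satisfy*
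$$\|\theta'-\theta\|_{L^1(Q)}\le\varepsilon\|\theta\|_{L^1(Q)}. \tag{2.3}$$

*Proof.* Let first $r>0$. We show that finitely many patterns suffice. Enumerate the patterns on $R$, and suppose that for each $n$ there is a medium $M_n$ for which the first $n$ patterns fail. Its state $\theta_n$ is not identically zero on $Q$, since otherwise every pattern would work.

Along a subsequence, $M_n\to M$, and $M|_R$ is a limit of patterns. Form $M_n'$ by placing on $R$ the pattern nearest to $M|_R$ among the first $n$. Then $M_n'\to M$ too.

Divide both states by $\|\theta_n\|_{L^1(Q)}$, and let $w_n$ be their difference. By (2.2), the normalized $\theta_n$ are bounded in $H^1_{loc}(Q)$. By (2.1), $w_n$ is then bounded in $H_0^1(\Pi)$. Any weak limit $w$ satisfies $\mathcal L_Mw=0$ outside $\bar R$, where the two media coincide. It also satisfies this equation in $Q$, where it is a difference of two limits of solutions. Hence $w=0$, and $\|w_n\|_{L^1(Q)}\to0$ by Rellich's theorem. This is a contradiction.

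If $r=0$, apply this result successively to the slabs $(2^{-m}r',2^{1-m}r')$, $m\ge1$, with tolerances satisfying $\prod(1+\varepsilon_m)\le1+\varepsilon$. The media converge almost everywhere, so (2.3) holds in the limit. The product of the finite sets of patterns is compact in $L^1(R)$. ∎

Put $\mu(n)=\sqrt{n^2+i\omega}$ and $\mu_0=\mu(0)$. Then
$$\operatorname{Re}\mu(n)\ge|n|,\qquad \frac{d\operatorname{Re}\mu}{d(n^2)}\ge\frac1{3|\mu|}. \tag{2.4}$$
The second lemma removes small errors exactly.

**Lemma 2.** *For each $\xi>0$ there is $\eta>0$, depending only on $\xi$ and $\delta$, with the following property. Let $n\ge\xi$, $G=(b,b+1/n)$, and let $z$ be $y_1$ or $y_2$. Suppose that in $G$ we have $c=1$, and that $A$ is constant and diagonal, with entries $1$ in the directions $x,z$ and third entry in $[1-\delta/2,1]$. Let $w^\pm$ be solutions in $G$ with*
$$|w^\pm/v-1|\le\eta n^{-2},\qquad v=\alpha e^{-\mu(n)x+inz},\quad\alpha\ne0. \tag{2.5}$$
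*Then some $U$-valued medium in $G$, unchanged near the faces, has a solution $w=\chi w^-+(1-\chi)w^+$. Here $\chi(x)\in[0,1]$ equals $1$ near the left face and $0$ near the right face, and $|\chi'|\le Cn$.*

*Proof.* Dilate by $n$. Then $G$ has thickness $1$ and the frequency becomes $\omega'=\omega/n^2\le4/\xi^2$. Normalize $|v|=1$ on the left face. Take a fixed smooth $\chi$ that varies only inside the middle third of $G$. Interior estimates give $\|w-v\|_{C^3}\le C\eta n^{-2}$ there. So $f=\mathcal Lw/w$ is supported in the middle third, and $\|f\|_{C^1}\le C\eta n^{-2}$.

There the numbers $w_x/w$ and $w_z/w$ are close to $-\sqrt{1+i\omega'}$ and $i$, which are uniformly independent over $\mathbb R$. Hence there is a real vector field $\nu$ in the $(x,z)$-plane, bounded in $C^1$, with $\nu\cdot\nabla w=iw$. For real functions $\sigma,\gamma$ we have the identity
$$\operatorname{div}(\sigma\nu\nu^{T}\nabla w)-i\omega'\gamma w=\big[-\sigma+i\operatorname{div}(\sigma\nu)-i\omega'\gamma\big]w. \tag{2.6}$$
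Choose
$$\sigma=\operatorname{Re}f,\qquad \gamma=\big(\operatorname{div}(\sigma\nu)+\operatorname{Im}f\big)/\omega'.$$
Then (2.6) equals $-fw$, so $w$ is a solution for the medium $(A+\sigma\nu\nu^T,1+\gamma)$. Since $\|\sigma\nu\nu^T\|\le C\eta\xi^{-2}$ and $|\gamma|\le C\eta$, this medium is $U$-valued for small $\eta$. ∎

**3. Functional increment formula.** A wave that has crossed part of the wall may have any lateral profile. We show that a small change of the heat capacity makes its mean comparable with its size. Write $\langle\theta\rangle(x)$ for the mean over $y$.

**Lemma 3.** *There are $D,C$, depending only on $V$ and $P$, with the following property. Let $x_0\le-D$. Let the medium be arbitrary for $x<-D$, the first material on $(-D,0)$, and $(I,1)$ for $x>0$. Then one can add to $c$ a function $\gamma\in[0,\delta]$, vanishing outside $R=(0,1)$, so that the resulting state satisfies*
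$$\|\theta\|_{L^1(0,2)}\le C|\langle\theta\rangle(2)|. \tag{3.1}$$

*Proof.* Let $\theta$ be the original state and $\Lambda=\|\theta\|_{L^1(R)}$. Let $\mathcal L'$ and $\theta+\Delta\theta$ be the operator and the state after adding $\gamma$. Then $\mathcal L'\Delta\theta=i\omega\gamma\theta$. For a linear functional $f\in H^{-1}$, let $\psi\in H_0^1$ solve the conjugate problem $\mathcal L'\psi=-f$. The symmetry of $\mathcal L'$ gives the exact increment formula
$$f(\Delta\theta)=-i\omega\int_R\gamma\,\theta\,\psi. \tag{3.2}$$

Take $D\ge2$. For $f\in L^2$, (2.1) and (2.2) give $\|\psi\|_{L^\infty(R)}\le C\|f\|_{L^2}$. Hence $\|\Delta\theta\|_{L^2}\le C\Lambda$. For $x>0$ the Fourier coefficient of $\theta$ with wave vector $n$ is a multiple of $e^{-\mu(|n|)x}$. At $x=1/2$ its modulus is therefore at most $2\Lambda$, and so $|\theta|\le C\Lambda$ for $x\ge1$. Thus both states have norm at most $C\Lambda$ in $L^1(0,2)$.

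Now take $f(w)=\langle w\rangle(2)$. Let $\psi_0(x)$ solve the same conjugate problem on the whole line, with the first material for $x<0$ and $(I,1)$ for $x>0$. It has no zero in $[0,1]$. Indeed, by (2.1) it would vanish to the left of such a zero, hence for $x\le2$, and hence everywhere. By continuity in $\omega$, $|\psi_0|\ge1/C$ on $[0,1]$.

Cut $\psi_0$ off inside $(-D,1-D)$ by a function $\chi$. Then
$$\|\mathcal L'(\psi-\chi\psi_0)\|_{L^2}\le C\big(\|\gamma\|_\infty+e^{-D/C}\big).$$
By (2.1) and (2.2), we can fix $D$ and $\gamma_0\in(0,\delta]$ so that $|\psi/\psi_0-1|\le1/4$ on $R$ whenever $\|\gamma\|_\infty\le\gamma_0$.

Split $R$ into three sets, on each of which $\arg(\theta\psi_0)$ lies in an arc of length $2\pi/3$. One of them, $E$, carries at least a third of $\int_R|\theta\psi_0|$. For $\gamma=\gamma_01_E$, formula (3.2) gives
$$|\langle\Delta\theta\rangle(2)|\ge\gamma_0\Big(\frac12-\frac14\Big)\int_E|\theta\psi_0|\ge\Lambda/C.$$
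So (3.1) holds either for this $\gamma$ or for $\gamma=0$. ∎

**4. Extinction of a plane wave.** We first turn a plane wave into a laterally oscillating one. Consider a medium on the whole cylinder that equals $(I,1)$ outside $(0,l)$, does not depend on $y_2$, and has period $2\pi/\xi$ in $y_1$. By (2.1) it has a unique solution $\Phi=e^{-\mu_0x}+\varphi$ with $\varphi\in H^1$, and $\|\varphi\|_{H^1}\le C$. For $x\ge l$,
$$\Phi=e^{-\mu_0l}\sum_{m\in\mathbb Z}B_m\,e^{-\mu(m\xi)(x-l)+im\xi y_1}. \tag{4.1}$$

**Lemma 4.** *There are $l,\xi,r>0$, depending only on $V$, such that for each $\omega\in[1,4]$ some $U$-valued medium of this kind has $B_0=B_{-1}=0$ and $|B_1|\ge r/2$.*

*Proof.* Choose $l$ and a smooth function $g$ with $g=0$ for $x\le0$, $g=1$ for $x\ge l$, and $0\le g'\le\delta/9$. For a smooth $2\pi$-periodic function $s(Y)\in[0,2\pi]$ put
$$Z=x+\sqrt{2/\omega}\,s(\xi y_1)g(x),\qquad c=Z_x,\qquad A=\operatorname{diag}(1/Z_x,1,1).$$
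This medium is $U$-valued. The function $\Phi^0=e^{-\mu_0Z}$ satisfies $\mathcal L\Phi^0=\partial_{y_1}^2\Phi^0$. The constant in (2.1) does not depend on the period, so $\|\Phi-\Phi^0\|_{H^1}=O(\xi^2)$. Taking traces at $x=l$, we get
$$B_m=\frac1{2\pi}\int_0^{2\pi}e^{-(1+i)s(Y)}e^{-imY}dY+O(\xi^2), \tag{4.2}$$
uniformly in $\omega$ and for $s$ bounded in $C^2$.

The points $e^{-(1+i)s}$ with $s=0,2\pi/3,4\pi/3$ span a triangle that contains a disc of some radius $3r$ about the origin. For $\zeta\in\mathbb C^2$ with $|\zeta_1|,|\zeta_2|\le1$, the function
$$\tau_\zeta(Y)=r(e^{iY}+\zeta_1+\zeta_2e^{-iY})$$
takes values in this triangle.

Divide the circle into many equal arcs. Divide each arc into three parts, in proportion to the barycentric coordinates of $\tau_\zeta$ at its midpoint, and give $s$ the three corresponding values. Then convolve $s$ with a narrow mollifier. With the number of arcs and the mollifier fixed independently of $\zeta$, we obtain a continuous family $s_\zeta\in C^2$ for which the integrals in (4.2), $m=0,\pm1$, are within $r/4$ of the Fourier coefficients of $\tau_\zeta$.

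Fix $\xi$ so small that
$$|B_0-r\zeta_1|,\quad|B_{-1}-r\zeta_2|,\quad|B_1-r|\ \le\ r/2.$$
The continuous map $\zeta\mapsto\zeta-(B_0,B_{-1})/r$ sends the polydisc into itself. By Brouwer's theorem it has a fixed point, and there $B_0=B_{-1}=0$. ∎

This fixes $\xi$, and with it the number $\eta$ of Lemma 2. Next we extinguish the wave $e^{-\mu(\xi)x+i\xi y_1}$ by a cascade of the Pliś–Miller type [4, 5].

Choose an integer $N\ge3$ with $(1-\delta/2)(1+1/N)^4\le1-\delta/4$, and fix the period $P=2\pi N^2/\xi$. For $j\ge N$ put
$$n_j=\xi j^2/N^2,\qquad d_j=Kn_j^{-1}\ln j,\qquad x_N=0,\quad x_{j+1}=x_j+d_j,$$
where $K\ge4$ is chosen below. The points $x_j$ tend to a finite limit $x_\infty$.

Let $z_j$ be alternately $y_1$ and $y_2$, with $z_N=y_1$. On $(x_j,x_{j+1})$ take $c=1$ and a diagonal $A$ with entry $1-\delta/2$ in the direction $z_{j+1}$ and other entries $1$. In this layer the modes $e^{in_jz_j}$ and $e^{in_{j+1}z_{j+1}}$ have the exponents
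$$\mu_j=\mu(n_j),\qquad\tilde\mu_j=\mu\big(\sqrt{1-\delta/2}\;n_{j+1}\big).$$
Both have modulus comparable with $n_j$. By (2.4) and the choice of $N$,
$$\operatorname{Re}(\mu_j-\tilde\mu_j)\ge2\beta n_j,\qquad\beta=\beta(\xi,\delta)>0.$$

Let $v_j=a_j(x)e^{in_jz_j}$ be the solution in this layered medium with $a_j=\alpha_je^{-\mu_j(x-x_j)}$ on $(x_j,x_{j+1})$, where
$$\alpha_N=1,\qquad\alpha_{j+1}=\alpha_j\exp\big(-\tfrac12d_j\operatorname{Re}(\mu_j+\tilde\mu_j)\big).$$
Put $v_{N-1}=0$ and $H_j=(x_j,x_j+4/n_j)\subset(x_j,x_{j+1})$. Solving the constant coefficient equations from the point $x_{j+1}$, we find
$$|a_{j+1}|+|a_{j+1}'|/n_j\le C\alpha_{j+1}e^{d_j\operatorname{Re}\tilde\mu_j}\le C\alpha_j\,j^{-\beta K}\quad\text{on }(x_j,x_{j+1}),$$
$$|a_j|+|a_j'|/n_j\le C\alpha_je^{-d_j\operatorname{Re}\mu_j}\le C\alpha_{j+1}\,j^{-\beta K}\quad\text{on }H_{j+1}.$$
Also $|v_j|\ge\alpha_j/C$ on $H_j$. Here $C$ does not depend on $j,K,\omega$. We can therefore fix $K$ so that
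$$|v_{j-1}|+|v_{j+1}|\le\tfrac12\eta n_j^{-2}|v_j|\quad\text{on }H_j,\qquad j\ge N. \tag{4.3}$$

In each slab $(x_j,x_j+1/n_j)$, glue $v_{j-1}+v_j$ to $v_j+v_{j+1}$ by Lemma 2. This gives a $U$-valued medium on $(0,x_\infty)$, the *cascade*, and a solution $\Theta$ with
$$\Theta=e^{-\mu(\xi)x+i\xi y_1}\ \text{ near }x=0,\qquad\Theta=v_j+v_{j+1}\ \text{ on }(x_j+1/n_j,\,x_{j+1}). \tag{4.4}$$
On $(x_j,x_{j+1})$ we have $|\Theta|+|\nabla\Theta|/n_j\le C\alpha_j$, and $\alpha_{j+1}\le j^{-2}\alpha_j$. So $\Theta$ and $\nabla\Theta$ tend to zero uniformly as $x\to x_\infty$. The extension of $\Theta$ by zero is thus a weak solution, whatever the medium behind $x_\infty$.

**5. Sufficient condition of extinction.** We now combine these constructions. The essential point is that the thickness needed for one frequency does not depend on what stands in front.

**Lemma 5.** *There is $\ell$, depending only on $V$, with the following property. For each $\omega\in[1,4]$ and $a\ge0$ there is a set $\mathcal K$ of $P$-periodic $V$-valued functions on $(a,a+\ell)$, compact in $L^1$. Every $P$-periodic medium on $(0,a)$ can be continued by a member of $\mathcal K$ so that the state on $\{x>0\}$ vanishes for $x\ge a+\ell$.*

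*Proof.* Call the given medium the front, and shift $x$ so that it ends at $x=-D$. No constant below depends on the front.

*Step 1: isolating a plane wave.* Continue the front as in Lemma 3. If $\langle\theta\rangle(2)=0$, then $\theta=0$ for $x>0$, and it suffices to continue the front by the first material.

Otherwise let $X>3$ and $\kappa=\langle\theta\rangle(X)\ne0$. For $x>1$ write
$$\theta=\kappa\big(e^{-\mu_0(x-X)}+\rho\big).$$
By (3.1), all Fourier coefficients of $\theta(2,\cdot)$ have modulus at most $C|\langle\theta\rangle(2)|$. By (2.4), the nonconstant modes decay faster than the mean, with a fixed gap. Hence $\|\rho\|_{H^1(x>X)}\to0$ as $X\to\infty$, uniformly in $\omega$, $a$ and the front.

*Step 2: extinction by a $U$-valued medium.* Place the medium of Lemma 4 on $(X,X+l)$, and translate $\Phi$ and $\varphi$ with it. Let $\mathcal L'$ and $\theta'$ be the new operator and state. Take $\chi(x)$ equal to $0$ for $x\le2$ and to $1$ for $x\ge3$. Then
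$$\mathcal L'(\theta+\kappa\chi\varphi)=\kappa(2\chi'\varphi_x+\chi''\varphi)+\kappa(\mathcal L'-\mathcal L)\rho.$$
The function $\varphi$ decays exponentially to the left of $X$. So the right side is $o(|\kappa|)$ in $H^{-1}$, and (2.1) gives, uniformly,
$$\|\theta'-\theta-\kappa\chi\varphi\|_{H^1(\Pi)}+\|\theta'-\kappa\Phi\|_{H^1(x>X)}=o(|\kappa|),\qquad X\to\infty. \tag{5.1}$$

Let $v$ be the term $m=1$ of (4.1), translated in the same way. All other nonzero terms have $|m|\ge2$ and decay faster. We can therefore fix $d\ge l+1$ so that $|\Phi/v-1|\le\frac12\eta\xi^{-2}$ on $G=(X+d,X+d+1/\xi)$. By (5.1) and (2.2), we can then fix $X$ so that $|\theta'/(\kappa v)-1|\le\eta\xi^{-2}$ on $G$.

Glue $\theta'$ to $\kappa v$ in $G$ by Lemma 2, and attach the cascade at the right face of $G$. We keep the notation $x_j,v_j,\Theta$ for the translated cascade. We obtain a medium $M_N$ that is $U$-valued on $Q=(0,x_\infty)$. By (4.4), its state satisfies $\theta_N=\kappa'\Theta$ for $x>x_N$, where $|\kappa'|$ is comparable with $|\kappa|$ by Lemma 4. From (3.1) and (5.1),
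$$\|\theta_N\|_{L^1(Q)}\le C_1|\kappa'|.$$

*Step 3: passage to the two materials.* Put $p_N=0$ and $p_{j+1}=x_j+1/n_j$. We construct media $M_j$, equal to $M_N$ for $x<0$, with states $\theta_j$ such that:

- $M_j$ is $V$-valued on $(0,p_j)$ and $U$-valued on $(p_j,x_\infty)$;
- for $x>x_j$ the cascade is unchanged and $\theta_j=\kappa'\Theta$;
- $\|\theta_j\|_{L^1(Q)}\le3^{j-N}C_1|\kappa'|$.

Given $M_j$, apply Lemma 1 to $R=(p_j,p_{j+1})$ with a tolerance $\varepsilon_j\le1$. This gives a compact set $\mathcal F_j$ and a new state $\theta_j'$. The difference $\theta_j'-\kappa'\Theta$ is a solution on $(x_j+1/n_j,x_j+4/n_j)$. By (2.2), (2.3) and the third property, we can choose $\varepsilon_j$ independently of the front so that
$$|\theta_j'-\kappa'\Theta|\le\tfrac12\eta n_j^{-2}|\kappa'v_j|\quad\text{on }G_j=(x_j+2/n_j,\,x_j+3/n_j).$$
By (4.3) and (4.4), both $\theta_j'$ and $\kappa'\Theta$ satisfy (2.5) on $G_j$ with $v=\kappa'v_j$. Gluing them there gives $M_{j+1}$ and $\theta_{j+1}$. The third property persists because $|\theta_{j+1}|\le|\theta_j'|+|\theta_j|$.

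The media $M_j$ converge almost everywhere to a medium that is $V$-valued on $(-D,x_\infty)$. Its state is the weak limit of the $\theta_j$, so it vanishes for $x\ge x_\infty$.

Put $\ell=D+x_\infty$. Let $\mathcal K$ consist of the pure first material and of all functions that equal the first material on $(-D,0)$ and belong to $\mathcal F_j$ on each $(p_j,p_{j+1})$. This set is compact in $L^1$ by a diagonal argument. ∎

Now let $\Omega$ be any set with $S(\Omega)<\infty$. It is a finite or infinite sequence $\omega_1<\omega_2<\dots$. Let $h_m$ be the integer power of $2$ with $1\le\omega_mh_m^2<4$, and put
$$b_m=\ell\sum_{j\ge m}h_j,\qquad\text{so that}\qquad b_1\le2\ell S(\Omega).$$
Each ratio $h_m/h_{m+1}$ is an integer.

Fix $n$ and fill $(0,b_{n+1})$ with the first material. Then fill the slabs $(b_{m+1},b_m)$ in the order $m=n,n-1,\dots,1$, so that the highest frequency is stopped first. When slab $m$ is reached, the medium in front of it has period $Ph_m$. Dilation by $1/h_m$ brings us to Lemma 5, with frequency $\omega_mh_m^2$ and $a=b_{m+1}/h_m$. So slab $m$ can be filled, with period $Ph_m$, in such a way that the state at frequency $\omega_m$ vanishes for $x\ge b_m$. Later slabs do not affect this state. Finally, fill $x>b_1$ with the first material.

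We obtain a $V$-valued medium $u_n$ of period $Ph_1$ whose states at $\omega_1,\dots,\omega_n$ vanish for $x\ge b_1$. For finite $\Omega$ this completes the construction.

For infinite $\Omega$, the restrictions of $u_n$, $n\ge m$, to slab $m$ lie in a compact subset of $L^1$ that does not depend on $n$. A subsequence of $u_n$ therefore converges almost everywhere to a $V$-valued medium. At each frequency $\omega_m$ the states converge weakly, so the limiting state vanishes for $x\ge b_1$.

For $L>b_1$ these states solve (1.3). Returning to the original units, we obtain the first main result.

**Theorem 1.** *Under (1.1) there is $C^*$, depending only on $V$, with the following property. If $S(\Omega)<\infty$ and $L\ge C^*S(\Omega)$, there is a wall (1.2) for which all the fields $\theta_\omega$, $\omega\in\Omega$, vanish identically in a common layer adjoining the inner face. In particular, $\min J=0$.*

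**6. Necessary condition of extinction.** Take any wall of thickness $L$, and put $c_+=\max(c_1,c_2)$ and $\lambda=k_1/(c_+L^2)$. Replace $i\omega$ in (1.3) by a complex parameter $s$, and let $F(s)=\langle\theta\rangle(L)$. Then $F(0)=1$ and $|F(i\omega)|\le T(\omega)$.

Let $\lambda_m$ and $e_m$ be the eigenvalues and eigenfunctions of $-c^{-1}\operatorname{div}(k\nabla\,\cdot)$ with the homogeneous boundary conditions of (1.3), the $e_m$ being orthonormal with weight $c$. Poincaré's inequality gives $\lambda_m\ge\lambda$. Write $1=\sum\beta_me_m$, so that $\sum|\beta_m|^2\le c_+L$. Then
$$\theta=1-\sum_m\frac{s\beta_m}{s+\lambda_m}\,e_m.$$
Hence $F$ is holomorphic outside $(-\infty,-\lambda]$, and
$$|F(s)-1|^2\le\frac L{k_1}\int k|\nabla\theta|^2\le\frac1\lambda\,\sup_{t\ge\lambda}\frac{t|s|^2}{|s+t|^2}. \tag{6.1}$$

Put $s=\lambda(p^2-1)$ with $\operatorname{Re}p>1/2$, and $t=\lambda(1+r^2)$. Both numbers $|p\pm ir|$ exceed $1/2$, and the larger is at least $\frac12\sqrt{1+r^2}$. So (6.1) gives $|F-1|\le4|p^2-1|$, and therefore
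$$|F/p^2|\le24. \tag{6.2}$$
The variable $z=1-1/p$ ranges over the unit disc, and $F/p^2=1$ at $z=0$.

Suppose that $\inf J=0$ over all walls of thickness $L$. By (6.2) and Montel's theorem, along some minimizing sequence the functions $F/p^2$ converge to a holomorphic function on the disc. The limit is bounded by $24$, equals $1$ at the origin, and vanishes at the distinct points
$$z_\omega=1-(1+i\omega/\lambda)^{-1/2},\qquad\omega\in\Omega.$$
As in the classical proof of the Müntz–Szász theorem, Jensen's inequality restricts these zeros:
$$\sum_{\omega\in\Omega}\Gamma(\omega/\lambda)\le\ln24,\qquad\Gamma(r)=-\ln\big|1-(1+ir)^{-1/2}\big|. \tag{6.3}$$

The function $\Gamma$ is positive and continuous on $(0,\infty)$. It tends to infinity as $r\to0$, and $\Gamma(r)\sim(2r)^{-1/2}$ as $r\to\infty$. So there is an absolute constant $C_0$ such that $r^{-1/2}\le C_0\Gamma(r)$ whenever $\Gamma(r)\le\ln24$. Then (6.3) yields $\sqrt\lambda\,S(\Omega)\le C_0\ln24$, which gives the second main result.

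**Theorem 2.** *Let $C_*=\sqrt{k_1/c_+}\,/(C_0\ln24)$. If $L<C_*S(\Omega)$, then $\inf J>0$ over all walls (1.2) of thickness $L$, whatever their period. If $S(\Omega)=\infty$, this holds for every $L$.*

Applying both theorems to the harmonics of a periodic action, we obtain a criterion that does not involve the materials.

**Corollary.** *Assume (1.1), and let the outer temperature be a real periodic Lipschitz function $\sum g_ne^{in\omega t}$. A wall (1.2) whose insulated inner face has constant temperature in the periodic regime exists if and only if*
$$\sum_{n\ge1,\ g_n\ne0}n^{-1/2}<\infty.$$

Thus the oscillation of any trigonometric polynomial can be stopped, as can that of a signal with harmonics $n=m^3$. A signal containing all the harmonics $n=m^2$ cannot be stopped.

Infinitely fine structure is unavoidable in Theorem 1. For finite $\Omega$ our wall consists of rectangular bricks that accumulate at no more than $2|\Omega|$ planes, and approximating it by patterns makes $J$ arbitrarily small at the same thickness. No pattern gives $T(\omega)=0$, because Holmgren's theorem would carry the zero Cauchy data, brick by brick, to the outer face. The assumption $k_1\ne k_2$ is also necessary, by unique continuation for the Laplacian with a bounded potential. We have not treated the case $c_1=c_2$, and we do not claim that the constants $C_*,C^*$ are sharp.
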